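# Limits of the Axiomatic Characterization of the Hamming Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Axiomatic characterizations help to justify the choice of a dissimilarity measure. A recent one singles out the Hamming distance on binary vectors by seven axioms. Among them is *Convergence*: doubling the length of two vectors by appending ones must at least halve their dissimilarity. We show that doubling is exactly the limit of this result. If the number 2 is replaced by a rational $r>1$, the axioms characterize the Hamming distance if and only if $r\le 2$. For $r>2$ we find, for every pair of vectors, all the values that the axioms allow. The largest is the length of a detour through a Cantor set. The companion characterization of the Jaccard distance holds for every $r$, wherever that distance is defined. For $q$ symbols, with dissimilarity 1 prescribed for vectors that differ everywhere, the Hamming threshold is $q/(q-1)$. Restoring uniqueness by doubling axioms with non-constant padding takes $q^{\Theta(1)}$ such axioms.

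## 1 Introduction

The Hamming and Jaccard distances are the standard ways of comparing binary data, such as sets of labels or approval ballots. A recent manuscript [1] explains the difference between them by the *axiomatic method*. It characterizes the Hamming distance by Anonymity, Scaling, Independent Symmetry, Zero-One Symmetry, Triangle Inequality, Normalization, and Convergence. Replacing Zero-One Symmetry with Add Zero gives the Jaccard distance. The manuscript also shows that the axioms are independent, but this does not tell us whether they can be relaxed.

Convergence is the natural candidate for relaxation, since it contains a constant that looks arbitrary. It says that making two vectors twice as long, by appending ones to both, divides their dissimilarity by at least two. The same intuition supports *$r$-Convergence*, in which the vectors become $r$ times as long and the dissimilarity is divided by at least $r$. Both distances satisfy it for every rational $r>1$.

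We prove that the Hamming characterization holds with $r$-Convergence if and only if $r\le 2$. In particular, it fails for 4-Convergence, which is a logical consequence of the original axiom. For $r>2$ the axioms do not even determine the distance up to a constant factor. We find their smallest and largest solutions. These agree on a pair of vectors precisely when an interval associated with the pair meets a Cantor set. In contrast, the Jaccard characterization holds for every $r$, apart from pairs of all-zero vectors, where the distance is undefined. Table 1 compares the cases.

Table 1: Values of $r$ for which the axioms with $r$-Convergence characterize the distance.

| | $1<r\le 3/2$ | $3/2<r\le 2$ | $r>2$ |
|---|---|---|---|
| Jaccard, two symbols | ✓ | ✓ | ✓ |
| Hamming, two symbols | ✓ | ✓ | ✗ |
| Hamming, three symbols | ✓ | ✗ | ✗ |

Furthermore, we consider vectors over $q$ symbols, where Normalization assigns the value 1 to all pairs that differ everywhere. We determine exactly which finite families of padding axioms characterize the Hamming distance. For $r$-Convergence the condition is $r\le q/(q-1)$, so the theorem of [1] does not extend to any larger alphabet. If the length is always doubled but the padding may mix symbols, polynomially many axioms in $q$ are necessary and sufficient. Complete proofs are given in Appendix A.

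## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and fix an alphabet $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. In Sections 3 and 4 we have $q=2$.

### 2.1 Vectors

By $x\circ y$ we denote concatenation, and by $x^k$ the concatenation of $k$ copies of $x$. Let $\Delta$ be the simplex of probability distributions on $\Sigma$, with vertices $e_a$ for $a\in\Sigma$. We equip it with the distance $\|p-p'\|=\frac12\sum_a|p_a-p'_a|\le1$. The *composition* $p(x)\in\Delta$ of $x\in\Sigma^n$ lists the frequencies of the symbols in $x$. The *midpoint* of a pair is $m(x,y)=(p(x)+p(y))/2$.

For a binary vector $x$, let $A_x=\{i:x_i=1\}$. In this case we identify $\Delta$ with $[0,1]$ and $p(x)$ with the *saturation* $|A_x|/n$.

### 2.2 Dissimilarity Measures

A *dissimilarity measure* $f$ assigns a nonnegative real to each pair of vectors of equal length. We call it a *metric* if it is a metric on each $\Sigma^n$. The Hamming distance and, for binary vectors with $A_x\cup A_y\neq\emptyset$, the Jaccard distance are

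$$H(x,y)=\frac{|\{i:x_i\ne y_i\}|}{n},\qquad J(x,y)=\frac{|A_x\triangle A_y|}{|A_x\cup A_y|}.$$

We call the following six properties the *basic axioms*.

- *Anonymity:* applying the same permutation of coordinates to $x$ and $y$ preserves $f(x,y)$.
- *Scaling:* $f(x^k,y^k)=f(x,y)$ for all $k\ge1$.
- *Independent Symmetry:* exchanging $x_i$ and $y_i$ for one index $i$ preserves $f(x,y)$.
- *Symbol Symmetry:* applying one permutation of $\Sigma$ to all entries of $x$ and $y$ preserves $f(x,y)$.
- *Triangle Inequality:* $f(x,z)\le f(x,y)+f(y,z)$.
- *Normalization:* $f(x,y)=1$ whenever $x$ and $y$ differ on every coordinate.

For $q=2$ these are equivalent to the six axioms that accompany Convergence in [1]. Indeed, Symbol Symmetry is then Zero-One Symmetry, and Normalization follows from $f((0),(1))=1$ by Scaling and Independent Symmetry. Note that Independent Symmetry implies $f(x,y)=f(y,x)$.

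## 3 Limits of the Characterization of the Hamming Distance

We begin by letting the amount of added agreement vary.

**Definition 3.1 ($r$-Convergence).** Let $r>1$ be rational. A dissimilarity measure, $f$, satisfies *$r$-Convergence* if for all $x,y\in\Sigma^n$ such that $rn$ is an integer,

$$f\big(x\circ(1)^{(r-1)n},\,y\circ(1)^{(r-1)n}\big)\le \tfrac1r f(x,y).$$

For example, 3-Convergence gives $f((0,1,1),(1,1,1))\le f((0),(1))/3$. The axiom of [1] is 2-Convergence, and applying it twice gives 4-Convergence. The Hamming distance satisfies the basic axioms and every $r$-Convergence.

**Theorem 3.2.** *Let $q=2$. The Hamming distance is the only dissimilarity measure satisfying the basic axioms and $r$-Convergence if and only if $r\le2$. If $r>2$, then for every $L>1$ these axioms are satisfied by a metric $f$ with $H\le f\le L\cdot H$ that attains each bound on some pair of distinct vectors.*

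To describe what happens above the threshold, observe how padding moves the saturation. Appending ones sends $t$ to $1-1/r+t/r$. By Zero-One Symmetry we may also append zeros, which sends $t$ to $t/r$. Let $K_r$ be the smallest closed set that contains $0$ and $1$ and is mapped into itself by both maps. For $r\le2$ it is $[0,1]$. For $r>2$ it is a Cantor set whose largest gap is $(1/r,1-1/r)$.

**Definition 3.3 (Detour measure).** For a nonempty closed set $K\subseteq[0,1]$, let

$$D_K(x,y)=\max\big\{H(x,y),\ 2\operatorname{dist}(m(x,y),K)\big\}.$$

Intuitively, $D_K$ is the Hamming length of the shortest trip from $x$ to $y$ that visits a vector with saturation in $K$, where the vectors may be replicated.

**Theorem 3.4.** *Let $q=2$ and let $r>1$ be rational. Both $H$ and $D_{K_r}$ satisfy the basic axioms and $r$-Convergence. For every $x,y\in\{0,1\}^n$, the values $f(x,y)$ of the measures satisfying these axioms form exactly the interval*

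$$\big[H(x,y),\ D_{K_r}(x,y)\big].$$

*It is a single point if and only if $K_r$ meets $\big[\,|A_x\cap A_y|/n,\ |A_x\cup A_y|/n\,\big]$. For $r>2$, its largest length over all pairs is $1-2/r$.*

*Proof sketch.* We first show that distances from a constant vector are Hamming distances. Padding transfers this property to every vector with saturation in $K_r$. Triangle Inequality through such a vector gives the upper bound, and through the zero vector the lower bound. For $D_{K_r}$, the $r$-Convergence axiom holds because padding maps $K_r$ into itself. □

**Example 3.5.** Let $r=4$ and $D=D_{K_4}$, and consider

$$x=(1,1,0,0,0),\quad y=(1,1,1,0,0),\quad a=(0,0,0,0,0),\quad b=(1,0,0,0,0).$$

Then $D(x,y)=1/2$, $D(a,x)=2/5$, and $D(a,b)=1/5$. Thus one disagreement near saturation $1/2$ counts for more than two disagreements near saturation $0$.

The example also bears on the proof sketch of Theorem 3.8 in [1]. That sketch deduces from Anonymity, Independent Symmetry, and Zero-One Symmetry that $f$ depends only on $n$ and $|A_x\triangle A_y|$. This step is not valid, since $D(x,y)\ne D(a,b)$. The theorem itself is true, as it is the case $r=2$ of Theorem 3.2.

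One might hope to compensate for a large ratio by imposing many ratios, or to keep $r=2$ and exempt a narrow range of pairs. Neither is possible.

**Proposition 3.6.** *Let $q=2$. In each of the following cases, some metric other than $H$ satisfies the basic axioms and the stated requirement.*

1. *For a given $r_0>2$, $r$-Convergence holds for all rational $r\ge r_0$.*
2. *For a given nonempty open interval $U\subseteq(0,1)$, the inequality of 2-Convergence holds for all pairs with $m(x,y)\notin U$.*

## 4 Robustness of the Characterization of the Jaccard Distance

The characterization of the Jaccard distance in [1] uses *Add Zero*, which requires that $f(x\circ(0),y\circ(0))=f(x,y)$. For this characterization the ratio does not matter.

**Theorem 4.1.** *Let $q=2$ and let $r>1$ be rational. If $f$ satisfies Anonymity, Scaling, Independent Symmetry, Add Zero, Triangle Inequality, $r$-Convergence, and $f((0),(1))=1$, then $f(x,y)=J(x,y)$ whenever $A_x\cup A_y\ne\emptyset$. Conversely, $J$, extended by $0$ to pairs of all-zero vectors, has these properties.*

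*Proof sketch.* After deleting common zeros and applying Independent Symmetry, one of the two vectors consists of ones only. Distances from such a vector are determined for every $r$. □

## 5 Rejecting the Binary Alphabet

A voter who does not approve a candidate may be opposed or merely neutral, and recording the difference takes a third symbol. We now allow any $q\ge2$, and we let the common padding mix several symbols.

**Definition 5.1 ($(r,w)$-Convergence).** A *padding* is a pair $(r,w)$, where $r>1$ and $w\in\Delta$ are rational. A dissimilarity measure, $f$, satisfies *$(r,w)$-Convergence* if for all $x,y\in\Sigma^n$ and all vectors $u$ of length $(r-1)n$ with $p(u)=w$,

$$f(x\circ u,y\circ u)\le\tfrac1r f(x,y).$$

For example, $(r,e_1)$-Convergence is $r$-Convergence. We call a padding *constant* if $w$ is a vertex of $\Delta$.

For a family $P$ of paddings, a *$P$-measure* is a dissimilarity measure satisfying the basic axioms and $(r,w)$-Convergence for all $(r,w)\in P$. The Hamming distance is always a $P$-measure. Let $\Phi(P)$ consist of the maps

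$$p\mapsto \tfrac1r\,p+\big(1-\tfrac1r\big)\sigma w,$$

where $(r,w)\in P$ and $\sigma w$ is any rearrangement of the entries of $w$. Let $K(P)$ be the smallest closed subset of $\Delta$ that contains the vertices and is mapped into itself by each of these maps. It tells us where the axioms determine the distance.

**Theorem 5.2.** *Let $P$ contain a constant padding, and let $z\in\Sigma^n$.*

1. *If $p(z)\in K(P)$, then $f(z,x)=H(z,x)$ for every $P$-measure $f$ and every $x\in\Sigma^n$.*
2. *If $p(z)\notin K(P)$, then for every $L>1$ there is a $P$-measure $f$ that is a metric, satisfies $H\le f\le L\cdot H$, and has $f(z^k,x)=L\cdot H(z^k,x)$ for all sufficiently large $k$ and all $x$ differing from $z^k$ on exactly one coordinate.*

Uniqueness thus becomes a question about covering the simplex.

**Theorem 5.3.** *Let $P$ be finite and nonempty. The Hamming distance is the only $P$-measure if and only if for every $p\in\Delta$ there are $(r,w)\in P$ and a rearrangement $\sigma w$ such that $p\ge(1-1/r)\,\sigma w$ entrywise.*

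For $P=\{(r,e_1)\}$, the condition says that every $p$ has an entry of at least $1-1/r$. The uniform distribution is the worst case, which gives the following.

**Corollary 5.4.** *The basic axioms and $r$-Convergence characterize the Hamming distance over $q$ symbols if and only if $r\le q/(q-1)$.*

**Example 5.5.** Let $q=3$ and $P=\{(2,e_1)\}$. Then $K(P)$ is the Sierpiński gasket, so the compositions at which the original Convergence axiom determines all distances lie in a set of area zero. Adding the padding $(2,(\frac12,\frac12,0))$ restores uniqueness. Indeed, if all three entries of $p$ are below $1/2$, then two of them exceed $1/4$.

For $q\ge3$, uniqueness would fail if Normalization were imposed only at length one. To see this, take the maximum over $a\in\Sigma$ of the fraction of coordinates on which exactly one of the vectors has the symbol $a$. This measure satisfies Normalization at length one and all the other axioms, but gives $2/3$ for $(0,1,2)$ and $(1,2,0)$.

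Can a few extra axioms always repair the characterization, as in Example 5.5? Let $T(q)$ be the least size of a nonempty family $P$ of paddings of the form $(2,w)$ for which $H$ is the only $P$-measure.

**Theorem 5.6.** *For every $q\ge2$,*

$$(6/5)^{\lfloor(\log_2q)/12\rfloor}\le T(q)\le10\,q^7.$$

*In particular, $T(q)=\Omega(q^{1/50})$.*

*Proof sketch.* A sorted distribution spreads its mass over about $\log q$ scales. One padding covers only an exponentially small fraction of the ways of choosing the scales that carry the mass. Conversely, it suffices to know the mass on each scale approximately. □

## 6 Related Work

Axiomatic treatments of distances include that of Kemeny [7] for rankings and that of Gerasimou [5] for the Jaccard distance. Kjos-Hanssen [8] determines which members of a parametric family containing the Jaccard distance are metrics. The closest work to ours is [1]. The binary axioms, the characterizations for $r=2$, and the idea of combining subadditivity with Convergence to obtain linearity all come from there. It does not consider other ratios or larger alphabets, and we know of no other work that does so for these axioms.

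For finite $P$ containing a constant padding, $K(P)$ is a self-similar set in the sense of Hutchinson [6]. Broomhead, Montaldi, and Sidorov [3] study contractions towards the vertices of a simplex. They observe that in dimension $d$ the resulting set has no holes once the contraction ratio is at least $d/(d+1)$. This is the geometric fact behind Corollary 5.4. Our contribution is that these sets describe exactly what the axioms determine.

The detour measure is a variant of the classical post office metric [4], with a set of offices in place of one. The use of geometrically growing scales in Theorem 5.6 follows Birgé's approach to monotone densities [2].

## 7 Conclusions

We have shown that doubling is the largest ratio for which the axioms of [1] characterize the Hamming distance, and that doubling with ones suffices only for two symbols. For binary vectors and larger ratios, we have found all the values that the axioms allow. The Jaccard characterization has no such threshold, although it differs in a single axiom. We have not optimized the exponents in Theorem 5.6, and the exact growth rate of $T(q)$ remains open.

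## A Proofs

### A.1 What the Axioms Determine

For $z,x\in\Sigma^n$ and $S\subseteq[n]$, let $z[S\leftarrow x]$ agree with $x$ on $S$ and with $z$ elsewhere.

**Lemma A.1.** *Let $f$ satisfy Independent Symmetry and Triangle Inequality. If $S_1,\dots,S_k$, with $k\ge1$, are disjoint and together contain all coordinates on which $z$ and $x$ differ, then*

$$f(z,x)\le\sum_{i=1}^k f(z,z[S_i\leftarrow x]).$$

*Proof.* The case $k=1$ is trivial. For $k=2$, exchanging the entries on $S_1$ turns $(z,x)$ into $(z[S_1\leftarrow x],z[S_2\leftarrow x])$. Now apply Triangle Inequality through $z$ and symmetry. The general case follows by induction. □

**Lemma A.2.** *Let $f$ satisfy Anonymity, Scaling, Independent Symmetry, Triangle Inequality, $f((0),(1))=1$, and $r$-Convergence for some $r$. Then $f((1)^n,x)=H((1)^n,x)$ for all $x\in\{0,1\}^n$.*

*Proof.* For $S\subseteq[n]$, let $z_S$ have zeros on $S$ and ones elsewhere. By Anonymity and Scaling, there is a function $E$ on $\mathbb Q\cap[0,1]$ such that $f(z_\emptyset,z_S)=E(|S|/n)$. The assumptions and Lemma A.1 give

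$$E(1)=1,\qquad E(t/r)\le E(t)/r,\qquad E(s+t)\le E(s)+E(t)\quad\text{for }s+t\le1.$$

We show that $E$ is bounded. For disjoint $S$ and $S'$, Independent Symmetry gives $f(z_S,z_{S'})=E((|S|+|S'|)/n)$. Given $t$, choose $n$ and disjoint sets $S,S',S''\subseteq[n]$ of sizes $tn/2$, $tn/2$, and $(1-t)n/2$. Then

$$E(t)=f(z_S,z_{S'})\le f(z_S,z_{S''})+f(z_{S''},z_{S'})=2E(1/2).$$

For $j\ge1$, write $t=(k+s)r^{-j}$ with an integer $k\ge0$ and a rational $s\in[0,1)$. Then

$$E(t)\le kE(r^{-j})+E(sr^{-j})\le kr^{-j}+r^{-j}E(s)\le t+2E(1/2)\,r^{-j}.$$

Letting $j\to\infty$ gives $E(t)\le t$. Finally, $1\le E(t)+E(1-t)\le E(t)+1-t$, so $E(t)=t$. □

Let $\Psi$ be the set of maps obtained by composing finitely many maps from $\Phi(P)$, including the identity. Each $\psi\in\Psi$ has the form $\psi(p)=\lambda p+v$. Here the *ratio* $\lambda\in(0,1]$ is rational, and $v$ is a nonnegative rational vector with sum $1-\lambda$. We call a length $N\ge1$ *suitable* for $\psi$ if $\lambda N$ and all entries of $Nv$ are integers. A *$\psi$-pad* for such $N$ is a vector with exactly $Nv_a$ copies of each symbol $a$. Note that $K(P)$ is the closure of the set of rational points

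$$V=\{\psi(e_a):\psi\in\Psi,\ a\in\Sigma\}.$$

**Lemma A.3.** *Let $f$ be a $P$-measure, let $\psi\in\Psi$ have ratio $\lambda$, and let $u$ be a $\psi$-pad for a suitable $N$. Then $f(x\circ u,y\circ u)\le\lambda f(x,y)$ for all $x,y\in\Sigma^{\lambda N}$.*

*Proof.* We use induction on the number of composed maps. For the identity, $u$ is empty. Otherwise, let $\psi(p)=\varphi(\psi'(p))$, where $\psi'(p)=\lambda'p+v'$ and $\varphi(p)=p/r+(1-1/r)\sigma w$. Then $\lambda=\lambda'/r$ and $v=v'/r+(1-1/r)\sigma w$.

By Scaling and Anonymity, we may replace $x,y,u$ by $x^k,y^k,u^k$. Hence we may assume that $N/r$ is an integer suitable for $\psi'$. Then $u$ can be reordered as $u'\circ u''$, where $u'$ is a $\psi'$-pad for $N/r$, and $u''$ has length $N-N/r$ and composition $\sigma w$. By Symbol Symmetry, $f$ satisfies $(r,\sigma w)$-Convergence. Thus

$$f(x\circ u,y\circ u)\le\tfrac1r f(x\circ u',y\circ u')\le\tfrac{\lambda'}{r}f(x,y).\qquad\square$$

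**Lemma A.4.** *Let $P$ contain a constant padding and let $f$ be a $P$-measure. If $p(z)\in K(P)$, then $f(z,x)=H(z,x)$ for all $x$ of the same length as $z$.*

*Proof.* By Symbol Symmetry, $f$ satisfies $r$-Convergence, where $r$ comes from the constant padding. So Lemma A.2 applies, with any two symbols in the roles of 1 and 0. We prove $f(z,x)\le H(z,x)$ in three steps of increasing generality, and then the reverse inequality.

*Step 1: $p(z)=\psi(e_a)$ with $\psi\in\Psi$, and $x$ arises from $z$ by changing some entries $a$ (possibly none) to a symbol $b$.* Let $\lambda$ be the ratio of $\psi$. By Scaling, assume that the length $N$ is suitable for $\psi$. By Lemma A.1, it then suffices to treat the case where at most one entry is changed. Reorder the coordinates so that $z=(a)^{\lambda N}\circ u$ for a $\psi$-pad $u$, with the changed entry, if any, in the first block. Then $x=x'\circ u$, and Lemmas A.3 and A.2 give

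$$f(z,x)\le\lambda f((a)^{\lambda N},x')=\lambda H((a)^{\lambda N},x')=H(z,x).$$

*Step 2: $p(z)=\psi(e_c)\in V$ and $x$ is arbitrary.* Step 1 covers $x=z$. By Lemma A.1, we may therefore assume that $x$ arises by changing $a$ to $b$ on a set of coordinates, for one pair of symbols $a,b$. If $a=c$, Step 1 applies, so let $a\ne c$.

The map $\varphi(p)=p/r+(1-1/r)e_c$ belongs to $\Phi(P)$ and fixes $e_c$. Let $\psi_j$ apply $\varphi$ $j$ times and then $\psi$. It has ratio $\varepsilon=\lambda r^{-j}$, where $\lambda$ is the ratio of $\psi$, and $\psi_j(e_c)=p(z)$. After replicating and reordering both vectors, we have $z=(c)^{\varepsilon N}\circ u$ for a $\psi_j$-pad $u$. Put $z'=(a)^{\varepsilon N}\circ u$. Then $p(z')=\psi_j(e_a)$, and $f(z,z')\le\varepsilon$ by Lemma A.3 and Normalization.

Let $B=[\varepsilon N]$, and let $S$ be the set on which $z$ and $x$ now differ. These sets are disjoint because $a\neq c$, and $z'$ differs from $x$ exactly on $B\cup S$. Moreover, $z'[B\leftarrow x]=z$, while $z'[S\leftarrow x]$ arises from $z'$ by changing $a$ to $b$ on $S$. Lemma A.1 and Step 1, both applied at $z'$, give

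$$f(z',x)\le f(z',z)+f(z',z'[S\leftarrow x])\le\varepsilon+H(z,x).$$

Hence $f(z,x)\le f(z,z')+f(z',x)\le H(z,x)+2\varepsilon$. Let $j\to\infty$.

*Step 3: $p(z)\in K(P)$ and $x$ is arbitrary.* Given $\varepsilon>0$, choose $p'\in V$ with $\|p(z)-p'\|\le\varepsilon$. After replicating $z$ and $x$, we can replace surplus symbols of $z$ by missing ones to obtain $z'$ with $p(z')=p'$ and $H(z,z')\le\varepsilon$. Step 2, applied at $z'$, gives

$$f(z,x)\le f(z',z)+f(z',x)\le H(z',z)+H(z',x)\le H(z,x)+2\varepsilon.$$

Let $\varepsilon\to0$.

*Step 4: the reverse inequality.* Choose $y$ with $y_i=z_i$ where $z_i\ne x_i$, and with $y_i\ne z_i$ elsewhere. Then $y$ and $x$ differ everywhere, and $H(z,y)=1-H(z,x)$. By Normalization and Step 3,

$$1=f(y,x)\le f(z,y)+f(z,x)\le1-H(z,x)+f(z,x).\qquad\square$$

**Lemma A.5.** *If $P$ is finite and the sets $\varphi(\Delta)$, for $\varphi\in\Phi(P)$, cover $\Delta$, then $K(P)=\Delta$.*

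*Proof.* Let $r_0>1$ be the least $r$ occurring in $P$. By induction on $j$, every point of $\Delta$ lies in $\psi(\Delta)$ for some $\psi$ composed of $j$ maps. This set contains a point of $V$ and has diameter at most $r_0^{-j}$. Thus $V$ is dense. □

### A.2 The Detour Measures

Let $K\subseteq\Delta$ be nonempty, closed, and *symmetric*, that is, invariant under permutations of the symbols. Put $\kappa=2$ if $q=2$ and $\kappa=1$ otherwise. Extending Definition 3.3, for $L>1$ let

$$D_K(x,y)=\max\{H(x,y),\ \kappa\operatorname{dist}(m(x,y),K)\},\qquad D_{K,L}=\min\{D_K,\ L\cdot H\}.$$

**Lemma A.6.**

1. *Both $D_K$ and $D_{K,L}$ satisfy the basic axioms, and $D_{K,L}$ is a metric with $H\le D_{K,L}\le L\cdot H$.*
2. *If $\varphi(K)\subseteq K$ for all $\varphi\in\Phi(P)$, then both are $P$-measures.*
3. *If $p(z)\notin K$, then $D_{K,L}(z^k,x)=L\cdot H(z^k,x)$ for all sufficiently large $k$ and all $x$ differing from $z^k$ on exactly one coordinate. In particular, $D_{K,L}\ne H$ whenever $K\ne\Delta$.*

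*Proof.* (1) Both $H$ and $m$ are preserved by permuting coordinates, by replication, and by exchanging $x_i$ with $y_i$. Symbol Symmetry follows from the symmetry of $K$.

For Normalization, let $H(x,y)=1$. We need $\kappa\operatorname{dist}(m(x,y),K)\le1$. For $q=2$ this holds because $m(x,y)=1/2$. For $q\ge3$ it holds because $\Delta$ has diameter 1.

For Triangle Inequality, note that $\|m(x,z)-m(x,y)\|=\frac12\|p(z)-p(y)\|\le\frac12H(y,z)$. As $\kappa\le2$, we obtain

$$D_K(x,z)\le D_K(x,y)+H(y,z).\tag{1}$$

Since $H\le D_K$, this settles the case of $D_K$. Clearly $H\le D_{K,L}\le L\cdot H$. If $D_{K,L}(x,y)=D_K(x,y)$, then (1) gives

$$D_{K,L}(x,z)\le D_K(x,z)\le D_{K,L}(x,y)+D_{K,L}(y,z).$$

The case $D_{K,L}(y,z)=D_K(y,z)$ is symmetric. In the remaining case $D_{K,L}$ equals $L\cdot H$ on both pairs, and we use Triangle Inequality for $H$. Finally, $D_{K,L}$ vanishes exactly when $H$ does, so it is a metric.

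(2) Appending a padding $(r,w)\in P$ divides $H$ by $r$ and replaces $m$ by $\varphi(m)$ for the corresponding $\varphi\in\Phi(P)$. It remains to observe that

$$\operatorname{dist}(\varphi(m),K)\le\operatorname{dist}(\varphi(m),\varphi(K))=\operatorname{dist}(m,K)/r.$$

(3) Let $z$ have length $n$. We have $H(z^k,x)=1/(kn)$ and $\operatorname{dist}(m(z^k,x),K)\ge\operatorname{dist}(p(z),K)-1/(2kn)$. For large $k$, the latter exceeds $L/(kn)$. If $K\ne\Delta$, then its complement is relatively open and contains a rational point, which is the composition of some $z$. □

### A.3 Proofs of the Characterization Results

*Proof of Theorem 5.2.* Part 1 is Lemma A.4. The set $V$ is symmetric, since $\Phi(P)$ includes all rearrangements of each $w$. So is its closure $K(P)$, and part 2 follows from Lemma A.6 with $K=K(P)$. □

*Proof of Theorem 5.3.* The image of $\Delta$ under $p\mapsto p/r+(1-1/r)\sigma w$ is $\{p\in\Delta:p\ge(1-1/r)\sigma w\}$. Thus the condition says that $C=\bigcup_{\varphi\in\Phi(P)}\varphi(\Delta)$ equals $\Delta$.

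Suppose that it does. The condition at $p=e_1$ forces $P$ to contain a constant padding. By Lemmas A.5 and A.4, every $P$-measure equals $H$.

Otherwise, $C$ is a nonempty, closed, symmetric proper subset of $\Delta$, and each $\varphi\in\Phi(P)$ maps it into itself. By Lemma A.6, $D_{C,2}$ is a $P$-measure other than $H$. □

*Proof of Theorem 3.2.* Here $P=\{(r,e_1)\}$ and $K(P)=K_r$. The two images of $[0,1]$ are $[0,1/r]$ and $[1-1/r,1]$. For $r\le2$ they cover $[0,1]$, and Theorem 5.3 applies. For $r>2$ we have $1/2\notin K_r$, so Theorem 5.2 with $z=(1,0)$ gives a metric that attains the upper bound. It attains the lower bound on $((0),(1))$. □

*Proof of Theorem 3.4.* The measure $D_{K_r}$ satisfies the axioms by Lemma A.6. Let $f$ be any measure that satisfies them. Put $s=|A_x\cap A_y|/n$ and $t=|A_x\cup A_y|/n$, so that $H(x,y)=t-s$ and $m(x,y)=(s+t)/2$. By Independent Symmetry and Anonymity, we may assume that $A_x=[sn]$ and $A_y=[tn]$.

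Since $0\in K_r$, Lemma A.4 gives

$$t=f((0)^n,y)\le f((0)^n,x)+f(x,y)=s+f(x,y).$$

This is the lower bound. Now take a rational $c\in K_r$. After replicating and reordering, we may also assume that $cn$ is an integer. Let $z$ have $A_z=[cn]$. By Lemma A.4,

$$f(x,y)\le f(z,x)+f(z,y)=|s-c|+|t-c|=\max\{t-s,\ 2|m(x,y)-c|\}.$$

Rational points are dense in $K_r$, so $f(x,y)\le D_{K_r}(x,y)$. The axioms are preserved by convex combinations, so mixtures of $H$ and $D_{K_r}$ attain every intermediate value.

The two bounds coincide if and only if $\operatorname{dist}(m(x,y),K_r)\le(t-s)/2$, that is, if and only if $K_r$ meets $[s,t]$. For $r>2$, the largest gap of $K_r$ has length $1-2/r$. Hence $D_{K_r}-H\le1-2/r$, with equality for $x=y=(1,0)$. □

*Proof of Proposition 3.6.* (1) Let $K=[0,1/r_0]\cup[1-1/r_0,1]$. For $r\ge r_0$, both padding maps send all of $[0,1]$ into $K$. By Lemma A.6, $D_{K,2}$ is as required.

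(2) Let $U'=\{(1+t)/2:t\in U\}\subseteq(1/2,1)$. Let $K$ be obtained from $[0,1]$ by removing $U'$ and its reflection about $1/2$. By Lemma A.6, $f=D_{K,2}$ is a metric other than $H$ that satisfies the basic axioms. If $m(x,y)\notin U$, then the midpoint of the padded pair lies in $[1/2,1]\setminus U'\subseteq K$. Therefore

$$f(x\circ(1)^n,y\circ(1)^n)=H(x,y)/2\le f(x,y)/2.\qquad\square$$

*Proof of Theorem 4.1.* Let $N=|A_x\cup A_y|\ge1$. By Anonymity and Add Zero, deleting the common zeros preserves $f(x,y)$. Independent Symmetry then turns the pair into $((1)^N,x')$, where $x'$ has $|A_x\triangle A_y|$ zeros. Lemma A.2, which does not assume Symbol Symmetry, gives $f(x,y)=|A_x\triangle A_y|/N=J(x,y)$.

Conversely, $J$ satisfies Triangle Inequality (see, e.g., [9]). The invariance axioms and $J((0),(1))=1$ are immediate. Appending $(r-1)n$ ones preserves the symmetric difference and increases the size of the union from $N$ to $N+(r-1)n\ge rN$. This gives $r$-Convergence. □

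### A.4 The Number of Doubling Axioms

*Proof of Theorem 5.6.* Number the symbols $1,\dots,q$, and let $U_i$ be the uniform distribution on $[i]$. An entrywise inequality between two vectors is preserved when both are sorted. So, by Theorem 5.3, $T(q)$ is the least size of a set $W$ of nonincreasing rational distributions such that every nonincreasing $p\in\Delta$ satisfies $p\ge w/2$ for some $w\in W$. In this case we say that $w$ *covers* $p$.

*Lower bound.* Let $k=\lfloor(\log_2q)/12\rfloor$, so that $8^{4k}\le q$. We may assume that $k\ge1$. For $j\in[4k]$, let $B_j=[8^j]\setminus[8^{j-1}]$. Split $[4k]$ into $k$ groups of four indices, and choose $j_h$ from group $h$ uniformly and independently. Define

$$p=\frac1k\sum_{h=1}^kU_{8^{j_h}},\qquad B=\bigcup_{h=1}^kB_{j_h}.$$

The distribution $p$ is nonincreasing. The mass $U_{8^j}(B_i)$ equals $\frac78\,8^{i-j}$ for $j\ge i$, and $0$ otherwise. Since the indices $j_h$ are distinct, every outcome satisfies

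$$p(B)\ge\frac78,\qquad p(B_i)\le\frac1k\sum_{j\ge i}\frac78\,8^{i-j}\le\frac1k\quad\text{for all }i\in[4k].$$

Fix a distribution $w$ that covers at least one outcome, and put $\nu=w/2$. Then $\nu(B_i)\le1/k$ for all $i$. Thus the variables $X_h=k\,\nu(B_{j_h})$ are independent and lie in $[0,1]$. As $\nu$ has total mass $1/2$, their sum $X=k\,\nu(B)$ has expectation at most $k/8$.

Whenever $w$ covers $p$, the mass of $\nu$ outside $B$ is at most $1/8$, so $X\ge3k/8$. Using $4^t\le1+3t$ on $[0,1]$ and the inequality of arithmetic and geometric means, we get

$$\mathbb E\,4^X\le\prod_{h=1}^k(1+3\,\mathbb EX_h)\le(11/8)^k.$$

By Markov's inequality, $w$ covers $p$ with probability at most $\big(\frac{11}{8}\cdot2^{-3/4}\big)^k\le(5/6)^k$. Every outcome must be covered, so $|W|\ge(6/5)^k$. Since $\log_2(6/5)/12>1/50$, this is $\Omega(q^{1/50})$.

*Upper bound.* Let $G$ consist of the numbers in $[q]$ of the form $2^j$ or $3\cdot2^j$, with $j\ge0$. Then $\ell=|G|\le2\log_2q+1$. Let $W$ consist of all distributions

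$$w=\frac1{3\ell}\sum_{g\in G}n_gU_g,$$

where the $n_g$ are nonnegative integers with sum $3\ell$. They are rational and nonincreasing, and

$$|W|\le\binom{4\ell}{\ell}\le(256/27)^\ell\le10^\ell\le10\,q^7.$$

Every nonincreasing $p\in\Delta$ is a convex combination of $U_1,\dots,U_q$, with weights $i(p_i-p_{i+1})$, where $p_{q+1}=0$. For each $i\in[q]$ there is $g\in G$ with $2i/3\le g\le i$, and then $U_i\ge\frac23U_g$. Hence $p\ge\frac23\sum_{g\in G}\eta_gU_g$ for some nonnegative weights $\eta_g$ with sum 1.

Since $\sum_g\lfloor4\ell\eta_g\rfloor\ge3\ell$, we can choose integers $0\le n_g\le4\ell\eta_g$ with sum $3\ell$. The corresponding $w\in W$ satisfies

$$p\ge\frac23\sum_{g\in G}\frac{n_g}{4\ell}\,U_g=\frac w2.\qquad\square$$
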